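# Cluster sets of derivative-free projection methods with arbitrary descent directions for constrained nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The line search and the projection step in the hybrid three-term method of Yin, Jian, Jiang, Liu and Wang make sense for every descent direction. We ask what the iterates can do when nothing more is known about the directions. The mapping is continuous and monotone on $\mathbb R^n$, and a solution exists. If some solution is interior to the constraint set, the possible cluster sets of divergent runs are exactly the spherical continua invariant under a rotation flow of their affine hull that fixes only the center. This center solves the equation, and weighted averages of the iterates converge to it. Such a problem has a divergent run if and only if the mapping is an infinitesimal rotation of some feasible two-dimensional disc. Without an interior solution, every spherical continuum in $\mathbb R^m$ occurs for an affine problem in $\mathbb R^{2m}$. We give the complete list for arbitrary constraints when $n\le4$, and in all dimensions for analytic mappings with a relatively interior solution. For Lipschitz mappings, summability of the cubed cosines of the descent angles forces the cluster set to be a point or a torus, and the exponent three is sharp.

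**Keywords** Derivative-free projection method · Monotone equations · Fejér monotone sequence · Cluster set

**Mathematics subject classification (2010)** 65K10 · 47H05 · 65H10

## 1 Introduction

This paper concerns the problem

$$F(x)=0,\qquad x\in\mathcal C,\tag{1}$$

for a closed convex set $\mathcal C\subset\mathbb R^n$ and a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ satisfying

$$(F(x)-F(y))^\top(x-y)\ge0,\qquad\forall x,y\in\mathbb R^n.\tag{2}$$

Derivative-free projection methods for (1) build on the work of Solodov and Svaiter [1]. They search along a direction for a hyperplane that separates the iterate from the solutions, and then project. Their convergence theory rests on conditions that keep the directions under control; see the frameworks [2, 3] and, for recent methods that avoid Lipschitz continuity, [4].

Yin et al. [5] combined a hybrid three-term direction with an adaptive line search and a relaxed projection. In their Remark 3 they note that the distance to each solution converges regardless of how the direction is built, and that this does not make the iterates converge. They then obtain convergence from the trust region property of their direction. Their remark suggests a question:

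*If the directions are arbitrary descent directions, for which problems can the iterates fail to converge, and on which sets can they accumulate?*

Two lines of earlier work are closest. First, the cluster set of a Fejér monotone sequence in $\mathbb R^n$ with vanishing steps is compact, connected and contained in a sphere; see Bauschke, Dao and Moursi [6], who also give an example filling a circle. This uses no information about $F$. Second, Dafermos and Slemrod [7] proved that a contraction semigroup acts by affine isometries on its limit sets, and Holding and Lestas [8] showed that the limiting solutions of saddle point dynamics obey linear equations. Benaïm and Hirsch [9] identified the limit sets of flows under arbitrary vanishing perturbations as the internally chain transitive sets. In our setting the perturbations have to be produced by the line search, and the answer is different. For example, a spherical zone in $\mathbb R^3$ is chain transitive for a rotation, but we shall see that it is never a cluster set in $\mathbb R^3$.

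We know of no previous description of these cluster sets. Assuming that (1) is solvable, we prove the following.

- In every divergent run, $F$ is affine and skew on the convex hull of the cluster set and any one solution (Theorem 1).
- If some solution is interior to $\mathcal C$, every divergent run solves (1) on average (Theorem 2). In this case we characterize both the cluster sets and the problems that have a divergent run (Theorem 4).
- Constraints create new cluster sets. One dimension inequality is always sufficient for a set to occur. It is necessary if $n\le4$, or if $F$ is analytic and some solution is relatively interior. It is not necessary in general (Theorem 5).
- For Lipschitz $F$, a sharp cubic condition on the descent angles leaves only points and tori (Theorem 3 and Remark 3).

Section 2 states the algorithm. Section 3 derives necessary conditions, Section 4 constructs runs with a prescribed cluster set, and Section 5 combines the two. Section 6 concludes.

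**Notation** We write $\|\cdot\|$ for the Euclidean norm, $P_{\mathcal C}$ for the projection onto $\mathcal C$, $F_k$ for $F(x_k)$, and $\mathcal S$ for the solution set of (1). A *continuum* is a nonempty compact connected set, and it is *spherical* if it lies on a sphere. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## 2 Motivation and algorithm

We keep the line search and the update of [5, Algorithm 1] and leave the direction free.

**Algorithm 1**

**Step 0.** Choose $x_0\in\mathcal C$, $\varsigma,\sigma>0$, $\rho\in(0,1)$, $0<\lambda\le\nu$ and $\gamma\in(0,2)$. Put $k=0$.

**Step 1.** Stop if $F_k=0$. Otherwise choose any $d_k$ with $F_k^\top d_k<0$.

**Step 2.** Let $\alpha_k$ be the largest of $\varsigma,\varsigma\rho,\varsigma\rho^2,\dots$ for which $z_k=x_k+\alpha_kd_k$ satisfies

$$-F(z_k)^\top d_k\ge\sigma\alpha_kP_{[\lambda,\nu]}[\|F(z_k)\|]\,\|d_k\|^2.\tag{3}$$

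**Step 3.** Put $g_k=F(z_k)$, $a_k=g_k^\top(x_k-z_k)$, $h_k=\gamma a_k/\|g_k\|^2$ and

$$x_{k+1}=P_{\mathcal C}[x_k-h_kg_k].$$

Increase $k$ by one and return to Step 1.

**Remark 1** (i) Step 2 terminates by continuity, and (3) gives $g_k\ne0$. The parameters are fixed but arbitrary in all our results.

(ii) Let $\theta_k$ be the angle between $d_k$ and $-F_k$. The directions of [5] keep $\cos\theta_k$ away from zero. The directions that we construct do not, but they all satisfy the sufficient descent condition

$$F_k^\top d_k\le-\|F_k\|^2.\tag{4}$$

A *run* is an infinite sequence $\{x_k\}$ generated by Algorithm 1, and $\Omega$ denotes its set of cluster points. A run is *divergent* if it does not converge. A convergent run may have a limit outside $\mathcal S$.

Our answer is expressed through two integers.

**Definition 1** Let $\Omega$ be a spherical continuum with more than one point. Its *center* $c$ is the unique point of $\operatorname{aff}\Omega$ equidistant from all points of $\Omega$. Put $V=\operatorname{span}(\Omega-c)$ and $m(\Omega)=\dim V$. The *defect* $\delta(\Omega)$ is the least value of $\dim\ker B$ over all skew-symmetric $B:V\to V$ such that

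$$e^{tB}(\Omega-c)=\Omega-c,\qquad\forall t\in\mathbb R.$$

The choice $B=0$ is allowed, so $0\le\delta\le m$. Moreover, $m\ge2$ and $m-\delta$ is even. A circle has $(m,\delta)=(2,0)$, a proper circular arc has $(2,2)$, and a zone of a two-dimensional sphere has $(3,1)$.

## 3 Convergence property

We make the following assumption throughout.

**(A)** $F$ is continuous and monotone on $\mathbb R^n$, and $\mathcal S\ne\emptyset$.

Put

$$r_k=\|z_k-x_k\|,\qquad b_k=x_k-h_kg_k-x_{k+1},\qquad\tau_k=\sum_{j<k}h_j.$$

The projection gives $b_k^\top(x_{k+1}-p)\ge0$ for all $p\in\mathcal C$. Our first lemma is the argument of [1] and [5, Lemma 4], with two terms retained that are usually discarded.

**Lemma 1** *For every run and every $p\in\mathcal C$,*

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2h_kg_k^\top(z_k-p)-(2-\gamma)h_ka_k-2b_k^\top(x_{k+1}-p).\tag{5}$$

*Moreover, $\sum h_ka_k<\infty$, $r_k\to0$, and $\Omega$ is a continuum whose points are equidistant from each solution. If the run diverges, then $F\neq0$ on $\Omega$, $\inf\|g_k\|>0$, $h_k\to0$ and $\tau_k\to\infty$.*

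**Proof** Square both sides of $(x_{k+1}-p)+b_k=(x_k-p)-h_kg_k$ and use $h_k\|g_k\|^2=\gamma a_k$. This gives (5). For $p\in\mathcal S$ the three subtracted terms are nonnegative. Hence they are summable and $\|x_k-p\|$ converges.

By (3) and (2),

$$\sigma\lambda r_k^2\le a_k\le F_k^\top(x_k-z_k)=\|F_k\|r_k\cos\theta_k.\tag{6}$$

So $\{z_k\}$ and $\{g_k\}$ are bounded. From $h_ka_k=\gamma a_k^2/\|g_k\|^2\to0$ we get $a_k\to0$, and then $r_k\to0$. Thus

$$\|x_{k+1}-x_k\|\le h_k\|g_k\|\le\gamma r_k\to0.$$

A bounded sequence with vanishing steps has a compact connected cluster set [6, Corollary 2.7].

If $\Omega$ contains a solution, the run converges to it. In a divergent run, therefore, $F\ne0$ on $\Omega$, which gives $\inf\|g_k\|>0$ and $h_k\to0$. Finally, $\sum h_k<\infty$ would make $\{x_k\}$ a Cauchy sequence. □

The next lemma is an application of Minty's device [10].

**Lemma 2** *Suppose that $0\in E\subset\mathbb R^n$, that $F(0)=0$, and that equality holds in (2) for all $x,y\in E$. Then there is a skew-symmetric matrix $A$ with $F(x)=Ax$ on $\operatorname{conv}E$.*

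**Proof** Let $\bar p=\sum t_ip_i$ be a convex combination of points of $E$, and put $\bar F=\sum t_iF(p_i)$. Summing the assumed equalities with weights $t_it_j$ gives $\sum t_iF(p_i)^\top p_i=\bar F^\top\bar p$. Hence, for every $y\in\mathbb R^n$,

$$(F(y)-\bar F)^\top(y-\bar p)=\sum_it_i(F(y)-F(p_i))^\top(y-p_i)\ge0.$$

Take $y=\bar p+su$, divide by $s$ and let $s\downarrow0$. As $u$ is arbitrary, $F(\bar p)=\bar F$.

Thus $F$ agrees on $\operatorname{conv}E$ with a linear map $M$ defined on $W=\operatorname{span}E$. The assumed equalities give $p^\top Mq+q^\top Mp=0$ on $E$, and hence on $W$. Extend $M$ by zero on $W^\perp$. Then

$$A=M-M^\top(I-P_W)\tag{7}$$

is skew-symmetric and agrees with $M$ on $W$. □

We now describe an arbitrary divergent run. The proof passes to limiting curves as in [9] and uses the isometry idea of [7]. We need the Freudenthal–Hurewicz theorem [11]: a nonexpansive map of a compact metric space onto itself is an isometry.

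**Theorem 1** *Consider a divergent run, and translate the coordinates so that a chosen solution is $0$. There is a skew-symmetric matrix $A$ such that*

$$F(x)=Ax,\qquad\forall x\in\operatorname{conv}(\Omega\cup\{0\}).$$

*With $W=\operatorname{span}\Omega$ and $B=P_WA|_W$, we have $e^{tB}\Omega=\Omega$ for all $t$, and*

$$(Ax-Bx)^\top p\ge0,\qquad\forall x\in\Omega,\ p\in\mathcal C.\tag{8}$$

**Proof** Call a Lipschitz map $X:\mathbb R\to\Omega$ a *curve* if, wherever it is differentiable,

$$(X'+F(X))^\top(X-p)\le0,\qquad\forall p\in\mathcal C.\tag{9}$$

We first show that a curve passes through each $x\in\Omega$. Interpolate the run linearly, placing $x_k$ at time $\tau_k$. The interpolant is Lipschitz. Let $x_{k_i}\to x$. By the Arzelà–Ascoli theorem, a subsequence of its shifts by $\tau_{k_i}$ converges locally uniformly to some $X:\mathbb R\to\Omega$ with $X(0)=x$. Sum (5) and use $h_k\to0$ and $r_k\to0$. For $s<t$ and $p\in\mathcal C$ we obtain

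$$\|X(t)-p\|^2-\|X(s)-p\|^2\le-2\int_s^tF(X)^\top(X-p),$$

which implies (9).

For two curves $X$ and $Y$, (9) gives, almost everywhere,

$$\frac12\frac{d}{dt}\|X-Y\|^2\le-(F(X)-F(Y))^\top(X-Y)\le0.\tag{10}$$

So for $t\ge0$ the rule $X(0)\mapsto X(t)$ defines a nonexpansive map $\Phi_t:\Omega\to\Omega$. It is onto, because curves are defined for all times and their shifts are curves. Hence $\Phi_t$ is an isometry. By (10) and continuity, equality holds in (2) on $\Omega$.

Since $\|X\|$ is constant, (9) with $p=0$ gives $F(X)^\top X\le0$, and (2) gives the reverse inequality. Lemma 2 therefore applies to $\Omega\cup\{0\}$ and provides $A$.

Put $q_X=X'+AX$. Then $q_X^\top X=0$, so (9) says that $q_X^\top p\ge0$ on $\mathcal C$. For $t\ge0$ the product $X^\top Y$ is constant. Thus, almost everywhere on $[0,\infty)$,

$$q_X^\top Y+q_Y^\top X=(X^\top Y)'=0.$$

Both terms on the left are nonnegative, so both vanish.

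Choose curves $Y_i$ whose initial points form a basis of $W$. Their Gram matrix is constant for $t\ge0$, so they remain a basis. Hence $q_X\perp W$, and since $X'\in W$, we have $X'=-BX$. Therefore $\Phi_t=e^{-tB}$ on $\Omega$, which proves the invariance. Also $q_X=AX-BX$, which gives (8) by continuity. □

In particular, every run converges if some $x^*\in\mathcal S$ satisfies $F(x)^\top(x-x^*)>0$ on $\mathcal C\setminus\mathcal S$. This covers strictly monotone mappings, cocoercive mappings and gradients of convex functions, for every $\mathcal C$.

An interior solution gives more. The last assertion of the next theorem is in the spirit of Bruck's ergodic theorem [12].

**Theorem 2** *Suppose that $\mathcal S\cap\operatorname{int}\mathcal C\ne\emptyset$ and that the run diverges. Let $c$ and $V$ be as in Definition 1. Then $c\in\mathcal S$, and there is an invertible skew-symmetric $B:V\to V$ such that*

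$$F(x)=B(x-c)\ \text{ on }\operatorname{conv}\Omega,\qquad e^{tB}(\Omega-c)=\Omega-c\ \text{ for all }t.$$

*In particular, $\delta(\Omega)=0$. Furthermore,*

$$\frac1{\tau_N}\sum_{k<N}h_kx_k\longrightarrow c.\tag{11}$$

**Proof** Apply Theorem 1 with $0\in\mathcal S\cap\operatorname{int}\mathcal C$. Then (8) forces $A=B$ on $W$.

Let $\Pi$ be the orthogonal projection of $W$ onto $\ker B$. For $x\in\Omega$,

$$\Pi x=\lim_{T\to\infty}\frac1T\int_0^Te^{tB}x\,dt\in\operatorname{conv}\Omega,\qquad F(\Pi x)=B\Pi x=0.$$

So $\Pi x$ is a solution lying in $\operatorname{aff}\Omega$. By Lemma 1 it is equidistant from the points of $\Omega$, and hence $\Pi x=c$. It follows that $c\in\mathcal S$, $Bc=0$ and $V\perp\ker B$. The set $\Omega-c$ is invariant under $e^{tB}$, so $B$ restricts to an invertible operator on $V$.

Let $\mathcal C$ contain the ball of radius $\varepsilon$ about $0$. Then $\varepsilon\|b_k\|\le b_k^\top x_{k+1}$, and (5) gives $\sum\|b_k\|<\infty$. Consequently,

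$$\sum_{k<N}h_kg_k=x_0-x_N-\sum_{k<N}b_k\quad\text{is bounded.}\tag{12}$$

Choose $\omega_k\in\Omega$ nearest to $x_k$. Then $x_k-\omega_k\to0$ and $g_k-B(\omega_k-c)\to0$. Dividing (12) by $\tau_N$ and inverting $B$ on $V$ yields (11). □

**Remark 2** The proof of (12) does not use divergence. Hence, with an interior solution, a convergent run with $\sum h_k=\infty$ converges to a solution. Every run then does one of three things: it converges to a solution, it stalls with $\sum h_k<\infty$, or it diverges and its averages converge to a solution.

Theorem 1 shows that $\Omega$ is a union of orbit closures of $e^{tB}$. Each of these is a point or a torus. The next result gives a condition under which there is only one.

**Theorem 3** *If $F$ is Lipschitz continuous and $\sum\cos^3\theta_k<\infty$, then $\Omega$ is a point or a torus. For a divergent run it is the closure of $\{e^{tB}x:t\in\mathbb R\}$ for each $x\in\Omega$, in the notation of Theorem 1.*

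**Proof** Let the run diverge. By (6), $r_k=O(\cos\theta_k)$ and $h_k=O(\cos^2\theta_k)$. Hence $\sum h_k(h_k+r_k)<\infty$.

Fix $x\in\Omega$ and an index $K$, and put $X_k=e^{-(\tau_k-\tau_K)B}x$. By (8) and $(A-B)X_{k+1}\perp W$,

$$X_{k+1}=P_{\mathcal C}[X_{k+1}-h_k(A-B)X_{k+1}]=P_{\mathcal C}[X_k-h_kF(X_k)+O(h_k^2)].$$

If $L$ is the Lipschitz constant of $F$, then by (2) the map $I-h_kF$ has Lipschitz constant at most $(1+h_k^2L^2)^{1/2}$. Also $\|g_k-F_k\|\le Lr_k$. Therefore

$$\|x_{k+1}-X_{k+1}\|\le\|x_k-X_k\|+O(h_k^2+h_kr_k),$$

with a constant independent of $K$. Taking $K$ large with $x_K$ close to $x$, we see that $\Omega$ lies in every neighborhood of the closure of the orbit of $x$. □

We need one more restriction. It does not follow from the limiting flow, and its proof uses the size of $h_k$.

**Lemma 3** *In Theorem 1, if $\dim W=n-1$, then $B\ne0$.*

**Proof** Suppose that $B=0$, and let $u$ be a unit normal of $W$. Then $Ap=\varphi(p)u$ on $W$ for a linear form $\varphi$. It does not vanish on the connected set $\Omega$, so we may choose the sign of $u$ to make it positive there. By (8), $u^\top x\ge0$ on $\mathcal C$.

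Put $\zeta_k=\max\{0,-u^\top z_k\}$, $\Lambda=\max_\Omega\varphi$ and $Q=\operatorname{conv}(\Omega\cup\{0\})$. By (2),

$$g_k^\top(z_k-p)\ge\varphi(p)u^\top z_k\ge-\Lambda\zeta_k,\qquad\forall p\in Q.\tag{13}$$

The set $Q$ contains a ball of $W$, say with center $p_0$ and radius $\varepsilon$. Applying (13) on this ball gives

$$\varepsilon\|P_Wg_k\|\le g_k^\top(z_k-p_0)+\Lambda\zeta_k.\tag{14}$$

For large $k$ we have $u^\top g_k\ge\varphi_0$, where $\varphi_0>0$ is a constant. If $\zeta_k>0$, then $u^\top(x_k-z_k)\ge\zeta_k$. Splitting $a_k$ along $u$ and $W$, we find in all cases that

$$\varphi_0\zeta_k\le a_k+r_k\|P_Wg_k\|.$$

Once $r_k\le\varepsilon\varphi_0/(2\Lambda)$, this and (14) imply

$$\zeta_k\le\frac2{\varphi_0}a_k+\frac1\Lambda g_k^\top(z_k-p_0).$$

By (5), the partial sums of $h_kg_k^\top(z_k-p_0)$ are bounded above. Hence $\sum h_k\zeta_k<\infty$.

For $p\in\Omega$, (5) and (13) give $\|x_{k+1}-p\|^2\le\|x_k-p\|^2+2\Lambda h_k\zeta_k$. So $\|x_k-p\|$ converges, necessarily to zero. This contradicts divergence. □

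## 4 Runs with a prescribed cluster set

We first show that the backtracking can be made to stop at a chosen point. For a skew-symmetric matrix $A$, put

$$\kappa(x)=\rho^{-1/2}\sigma P_{[\lambda,\nu]}[\|Ax\|],\qquad s_0=\rho^{-1/2}\nu/\lambda.$$

**Lemma 4** *There is $r_0>0$, depending only on $A$ and the parameters, with the following property. Suppose that $x\in\mathcal C$,*

$$-e^\top Ax=\kappa(x)\|e\|^2,\qquad0<\|e\|\le r_0,\tag{15}$$

*and $F=A$ on the segment from $x$ to $x+s_0e$. Then some positive multiple $d$ of $e$ satisfies (4) at $x$ and makes Step 2 return $z=x+e$.*

**Proof** A trial point $x+se$ with $s>0$ passes (3) exactly when

$$-F(x+se)^\top e\ge\sigma sP_{[\lambda,\nu]}[\|F(x+se)\|]\,\|e\|^2.$$

By (2), the left side is at most $\kappa(x)\|e\|^2$, so every $s>s_0$ fails. For $s\le s_0$ the left side equals $\kappa(x)\|e\|^2$, and the test becomes

$$s\le\rho^{-1/2}\,\frac{P_{[\lambda,\nu]}[\|Ax\|]}{P_{[\lambda,\nu]}[\|A(x+se)\|]}.$$

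The quotient tends to one uniformly as $e\to0$. For small $r_0$, therefore, $s=1$ passes and every $s\ge1/\rho$ fails. Take $d=e/(\varsigma\rho^i)$ with $i$ large enough for (4). □

Suppose that $Ax\ne0$. For a unit vector $v\perp Ax$ and a small $r>0$, the vector

$$e=r\Big(\sqrt{1-\beta^2}\,v-\beta\frac{Ax}{\|Ax\|}\Big),\qquad\beta=\frac{\kappa(x)r}{\|Ax\|},$$

satisfies (15). The resulting iteration has $\cos\theta=\beta=O(r)$ and

$$h=\frac{\gamma\kappa(x)r^2}{\|A(x+e)\|^2}\asymp r^2,\qquad x-hF(z)=x-hAx-hrAv+O(r^4).\tag{16}$$

These estimates are uniform on compact sets where $Ax\ne0$.

Three orders appear in (16). The term of order $r^2$ is a rotation. The term of order $r^3$ can be steered through $v$. The distance to the origin changes only at order $r^4$. This allows a run to travel far along a sphere while losing almost none of its radius.

**Lemma 5** *Let $W$ be a subspace with $\dim W\ge2$, let $A$ be a skew-symmetric matrix that is injective on $W$, and put $B=P_WA|_W$. Let $R>0$, and assume one of the following:*

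*(a) $F=A$ on $\mathbb R^n$ and $\mathcal C=W$;*

*(b) $AW=W$, the ball $\{x\in W:\|x\|\le3R\}$ lies in $\mathcal C$, and $F=A$ on this ball.*

*Let $\Gamma$ be a continuum in the unit sphere of $W$ with $e^{tB}\Gamma=\Gamma$ for all $t$. Then some run satisfying (4) has cluster set $R'\Gamma$ with $R'\in[R/2,R]$, and*

$$\sum_k\cos^p\theta_k<\infty\qquad\text{for every }p>3.\tag{17}$$

*If $\|Ax\|\ge\nu$ for all $x\in W$ with $\|x\|\ge R/2$, we can take $R'=R$.*

**Proof** Write $\hat x=x/\|x\|$. All estimates below are uniform for $x\in W$ with $R/2\le\|x\|\le R$.

*One iteration.* The map $v\mapsto P_WAv$ is a bijection from $AW$ onto $W$, since $u^\top A(Au)=-\|Au\|^2<0$ for $0\ne u\in W$. Given a unit vector $w\in W$ orthogonal to $x$, choose a unit vector $v\in AW$ with $-P_WAv=\chi w$, where $\chi\asymp1$. Then

$$v^\top Ax=-x^\top Av=\chi x^\top w=0,$$

so (16) applies. In both cases (a) and (b), for small $r$ the next iterate is $x_+=P_W(x-hAz)$. Together with (5) for $p=0$, this gives

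$$0\le\|x\|-\|x_+\|=O(r^4),\qquad\hat x_+=e^{-hB}(\hat x+\ell w)+O(r^4),\qquad\ell\asymp r^3.\tag{18}$$

*One stage.* Let $3R/4\le\|x\|\le R$, and let $\omega\in\Gamma$ satisfy $D:=\|\hat x-\omega\|\le1$. Let $0<\eta\le\min\{1,R/4\}$. We claim that for every sufficiently small $r$ there is a nonempty sequence of $O(r^{-3})$ iterations from $x$, with the constant independent of $\eta$, such that:

- the norm decreases by less than $\eta$;
- every normalized iterate is within $D+\eta$ of $\Gamma$;
- the last normalized iterate is within $\eta$ of $\omega$.

Let $\tau$ be the sum of the values of $h$ used so far in the stage, and put $y=e^{\tau B}\hat x$ for the current iterate $x$. By (18),

$$y_+=y+\ell w'+O(r^4),$$

where $w'$ may be any unit vector of $W$ orthogonal to $y$. By invariance, $\operatorname{dist}(\hat x,\Gamma)\le\|y-\omega\|$.

While $\Delta:=\|y-\omega\|>\eta/4$, let $w'$ point along the great circle from $y$ to $\omega$. As $\Delta\le1$,

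$$w'^\top(\omega-y)=\Delta\sqrt{1-\Delta^2/4}\ge\frac{\sqrt3}2\Delta.$$

Hence $\|y+\ell w'-\omega\|\le\Delta-\ell/2$ whenever $\ell\le\Delta/2$. For small $r$, each iteration therefore reduces $\Delta$ by at least $\ell/4$. We reach $\Delta\le\eta/4$ after $O(r^{-3})$ iterations.

Now iterate with arbitrary $w'$, at least once, until $\|e^{\tau B}-I\|<\eta/2$. The function $t\mapsto e^{tB}$ is almost periodic, so there is $T=T(\eta)\ge1$ such that every interval of length $T$ contains a $t$ with $\|e^{tB}-I\|<\eta/4$. Since $h\asymp r^2$, this part takes $O(Tr^{-2})$ iterations and moves $y$ by $O(Tr)$. For small $r$ these quantities are below $r^{-3}$ and $\eta/4$, respectively. At the end,

$$\|\hat x-\omega\|\le\|\hat x-y\|+\|y-\omega\|<\eta.$$

The total loss of norm is $O(r)$. For small $r$ it is less than $\eta$, which also keeps the stage in the region where our estimates hold. The claim follows.

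*The run.* Since $\Gamma$ is a continuum, there are points $\omega_j\in\Gamma$, $j\ge0$, whose cluster set is $\Gamma$ and whose consecutive distances are at most $1/2$ and tend to zero. To obtain them, concatenate finer and finer chains through finite nets of $\Gamma$.

Start at $R\omega_0$. For $j\ge1$, perform a stage with target $\omega_j$, tolerance $\eta_j=2^{-j-2}\min\{1,R\}$, and a sufficiently small

$$r^{(j)}\le\min\{2^{-j},\,r_0/2,\,R/(2s_0)\}.$$

The norms decrease to some $R'\ge3R/4$. The values of $D$ are at most one and tend to zero. By the claim, the cluster set is $R'\Gamma$. Stage $j$ contributes $O((r^{(j)})^{p-3})$ to the sum in (17), which proves (17).

Under the last hypothesis, $\kappa$ is constant on $\{x\in W:\|x\|\ge R/2\}$. Multiplying all the vectors $x$ and $e$ by $R/R'\in[1,2]$ then preserves (15), the angles and the values of $h$. By Lemma 4 the dilated sequence is again a run satisfying (4), and its cluster set is $R\Gamma$. □

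## 5 Applications to the classification of cluster sets

### 5.1 Problems with an interior solution

A *rotation disc* of (1) is a set

$$\{c+u:u\in U,\ \|u\|\le\varepsilon\}\subset\mathcal C,$$

where $\varepsilon>0$ and $U$ is a two-dimensional subspace, on which $F(c+u)=Ju$ for a nonzero skew-symmetric $J:U\to U$.

**Theorem 4** *(i) A set $\Omega\subset\mathbb R^n$ with more than one point is the cluster set of a run, for some problem satisfying (A) and $\mathcal S\cap\operatorname{int}\mathcal C\ne\emptyset$, if and only if it is a spherical continuum with $\delta(\Omega)=0$. Each such set occurs with $F$ affine, $\mathcal C=\mathbb R^n$, and a run satisfying (4) and (17).*

*(ii) Fix a problem satisfying (A) and $\mathcal S\cap\operatorname{int}\mathcal C\ne\emptyset$. Every run converges if and only if the problem has no rotation disc. The same is true if only runs satisfying (4) are considered.*

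**Proof** (i) Necessity follows from Lemma 1 and Theorem 2. For sufficiency, move the center of $\Omega$ to $0$ and take an invertible $B$ from Definition 1. Let $F$ be a large positive multiple of $BP_V$. Apply Lemma 5(b) with $W=V$ and with $R$ equal to the radius of $\Omega$.

(ii) If there is a rotation disc, move its center to $0$. Lemma 5(b), with $W=U$, $A=JP_U$ and $R=\varepsilon/3$, gives a run satisfying (4) whose cluster set is a circle.

Conversely, let a run diverge, and take $c$, $V$ and $B$ from Theorem 2. Suppose that $u\in V$ satisfies $u^\top(x-c)\ge0$ on $\Omega$. For $x\in\Omega$, the almost periodic function $t\mapsto u^\top e^{tB}(x-c)$ is nonnegative and has mean zero, so it vanishes. Hence $u=0$. This shows that $c$ is relatively interior to $\operatorname{conv}\Omega$. A small disc about $c$, parallel to a two-dimensional invariant subspace of $B$, is then a rotation disc. □

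**Remark 3** Identify $\mathbb R^4$ with $\mathbb C^2$. The preimage of any continuum under the Hopf map $S^3\to S^2$ is a continuum invariant under multiplication by $e^{it}$. It therefore has defect zero and is a cluster set. In particular, $S^3$ itself occurs for a linear $F$ and a run satisfying (17). As $S^3$ is not a torus, the exponent three in Theorem 3 cannot be increased.

### 5.2 General constraints

The relevant condition is now

$$m(\Omega)+\delta(\Omega)\le n.\tag{19}$$

**Theorem 5** *(i) Let $\Omega\subset\mathbb R^n$ be a spherical continuum with more than one point that satisfies (19). Then $\Omega$ is the cluster set of a run satisfying (4), with $F$ affine and $\mathcal C=\operatorname{aff}\Omega$.*

*(ii) Under (A), the cluster set of a divergent run satisfies (19) if $n\le4$. It also satisfies (19), for any $n$, if $F$ is real analytic and $\mathcal S$ meets the relative interior of $\mathcal C$.*

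*(iii) For $n=5$ there are a linear monotone $F$, a polyhedral cone $\mathcal C$ and a divergent run satisfying (4) whose cluster set violates (19).*

**Proof** (i) Move the center to $0$, and let $B:V\to V$ attain the defect. By (19), there is a linear map $G:V\to V^\perp$ that is injective on $\ker B$. Then $M=B+G$ is injective on $V$ and satisfies $x^\top Mx=0$ there. Extend it to a skew-symmetric matrix by (7), multiply by a large constant, and apply Lemma 5(a) with $W=V$.

(ii) Use the notation of Theorem 1. The center $c$ is the point of $\operatorname{aff}\Omega$ nearest to $0$, so $e^{tB}$ fixes it. Thus $Bc=0$, $W=V+\mathbb Rc$, and $B|_V$ is admissible in Definition 1. In particular,

$$\delta\le\dim(V\cap\ker B).\tag{20}$$

Let $n\le4$, and suppose that $m+\delta>n$. If $W=\mathbb R^n$, then $A=B$, and the second paragraph of the proof of Theorem 2 gives $\delta=0$, a contradiction. So $m\le\dim W\le n-1\le3$, and hence $\delta\ge2$. By (20), $B|_V$ has rank at most one. Being skew-symmetric, it vanishes, and so $B=0$ on $W$. The inequalities $2m>n$ and $m\le n-1$ leave only $(m,n)=(2,3)$ and $(3,4)$. In both cases $\dim W=n-1$, contrary to Lemma 3.

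Now let $F$ be analytic, and choose the solution $0$ in the relative interior of $\mathcal C$. The identity $F=A$ holds on a set with interior in $W$, and hence on all of $W$. If $u\in V$ and $Au=0$, then $\varepsilon u\in\mathcal S$ for small $\varepsilon>0$. The points of $\Omega$ are equidistant from $0$ and also from $\varepsilon u$, so $u\perp V$ and $u=0$. Thus $A$ maps $V\cap\ker B$ injectively into $W^\perp$. By (20), $\delta\le n-\dim W\le n-m$.

(iii) Write $x=(\xi_1,\dots,\xi_5)$ and identify $\{\xi_4=\xi_5=0\}$ with $\mathbb R^3$. Put

$$F(x)=(-\xi_4,-\xi_5,0,\xi_1,\xi_2),\qquad\mathcal C=\{x\in\mathbb R^3:|\xi_2-\xi_3|\le\xi_1\}.$$

Then $\mathcal S=\{0\}$. The two faces $E_\pm$ of $\mathcal C$ have outer normals $u_\pm=(-1,\pm1,\mp1)$. We work in the region

$$\{x\in\mathcal C:\ 1/2\le\|x\|\le1,\ |\xi_3|\le1/10\}.$$

There $|\xi_3|\le\|x\|/5$, which implies $\xi_1\ge\|x\|/2$. In particular, the region stays away from the common edge of the faces.

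In (16), take $v$ parallel to $\pm(0,0,0,-\xi_2,\xi_1)$. We obtain *forward* and *backward* iterations

$$x_+=P_{\mathcal C}[x\pm\ell T(x)+O(r^4)],\qquad T(x)=(-\xi_2,\xi_1,0),\qquad\ell\asymp r^3.$$

Since $T(x)\perp x$ and $\mathcal C$ is a cone, each of them decreases the norm by $O(r^4)$.

On $E_+$ we have $T^\top u_+=2\xi_1+\xi_3>0$, and on $E_-$ we have $T^\top u_-=\xi_3-2\xi_1<0$, both uniformly. For small $r$, a forward iteration therefore has the form

$$x_+=x+\ell T(x)-tu_++O(r^4),\qquad t\ge0.$$

If $t>0$, then $x_+\in E_+$ and $t\le\ell(\xi_1+\xi_2)/3+O(r^4)$. Once forward iterations reach $E_+$, they stay on it. The coordinate $\xi_3$ changes by $t+O(r^4)$. The coordinate $\xi_2$ increases by at least

$$\ell\min\{\xi_1,(2\xi_1-\xi_2)/3\}-O(r^4).$$

This is at least a fixed positive multiple of $r^3$, because $2\xi_1-\xi_2\ge\xi_1-\xi_3\ge3/20$. The reflection $(\xi_2,\xi_3)\mapsto(-\xi_2,-\xi_3)$ gives the corresponding statements for backward iterations.

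Start from a unit vector of $\mathcal C$ with $\xi_3=-1/20$. Iterate forward until $\xi_3\ge1/20$, then backward until $\xi_3\le-1/20$, and repeat. Use $r=r^{(j)}$ in the $j$th phase, with $\sum r^{(j)}$ sufficiently small. Since $\xi_2$ is bounded, phase $j$ ends after $O((r^{(j)})^{-3})$ iterations, and its accumulated errors are $O(r^{(j)})$. The run therefore stays in the region.

In each phase, $\xi_3$ is constant up to $O(r^{(j)})$ until the face ahead is reached, and the phase ends on that face. The next phase crosses to the other face. Hence $\Omega$ lies in the union of four circles, cut from a sphere by the planes of $E_\pm$ and the planes $\xi_3=\pm1/20$. It contains an arc in each of the last two planes, so $m(\Omega)=3$.

A nonplanar continuum on a two-dimensional sphere that is invariant under all rotations about an axis contains a zone. Four circles cannot cover a zone. Hence $\delta(\Omega)=3$, and $m+\delta=6>5$. □

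Since $\delta\le m$ and $m-\delta$ is even, Theorems 4 and 5 give the following.

**Corollary 1** *Among all problems satisfying (A), the cluster sets of divergent runs are as follows.*

*(i) In $\mathbb R$ there are none. In $\mathbb R^2$ and $\mathbb R^3$ they are exactly the circles.*

*(ii) In $\mathbb R^4$ they are exactly the spherical continua of defect zero, the closed proper circular arcs, and the closed zones of two-dimensional spheres, including caps and whole spheres. The arcs and zones cannot occur if some solution is interior to $\mathcal C$.*

*(iii) Every spherical continuum in $\mathbb R^m$ with more than one point occurs once it is placed in $\mathbb R^{2m}$.*

## 6 Conclusions

We have studied what the line search and the projection step of [5] enforce when the descent directions are arbitrary. With an interior solution, divergence is possible exactly when there is a rotation disc. The cluster sets of divergent runs are then the spherical continua of defect zero, and averaging such a run recovers a solution. With general constraints and enough dimensions, the only restrictions on the shape are compactness, connectedness and containment in a sphere.

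We have not determined the exact list in a fixed dimension $n\ge5$ when both $F$ and $\mathcal C$ are unrestricted. In that case Theorem 1 gives necessary conditions and (19) is sufficient, while Theorem 5(iii) shows that (19) already fails to be necessary for $n=5$.
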